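# A Strongly Convergent Half-Space Method of Nearly Optimal Polynomial Degree for Sums of Lipschitz Quasimonotone and Strongly Monotone Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $Ax+Mx=0$ in a real Hilbert space, where $A$ is quasimonotone and Lipschitz continuous, and $M$ is $\mu$-strongly monotone and $L$-Lipschitz continuous. We assume neither a common zero nor a Minty solution of the sum. We propose a method that starts at the zero of $M$, uses the constants of the operators, and needs one evaluation of each operator and one half-space projection per iteration. It converges strongly whenever a solution exists, without weak continuity. For fixed $L/\mu$, the number of iterations needed for a small residual is independent of the dimension and polynomial in the Lipschitz constant of $A$ and the reciprocal accuracy. When $L>\mu$, the smallest degree of such a polynomial over all deterministic methods lies between $p$ and $p+7$, where $p=\pi/\arcsin(\mu/L)$. The optimal degree is therefore $\pi L/\mu+O(1)$. For bounded $A$, we also treat inclusions with an additional maximal monotone term, with a polynomial bound when that term is a subdifferential.

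**2020 Mathematics Subject Classifications:** 47J20, 47H05, 65K15, 90C33, 90C60

**Key Words and Phrases:** Quasimonotone operator, inclusion problem, half-space projection, strong convergence, oracle complexity

## 1. Introduction

Let $H$ be a real Hilbert space. We consider the problem of finding $x\in H$ such that
$$0\in Ax+Bx+Dx, \tag{1}$$
where $A$ is quasimonotone, $B$ is strongly monotone and $D$ is maximal monotone. The operator $A$ may come from an equilibrium problem. Indeed, if $g$ is a pseudomonotone bifunction with $g(x,x)=0$ and $g(x,\cdot)$ convex and differentiable, then $Ax=\nabla_2g(x,x)$ is quasimonotone.

When $F=A+B$ is monotone and Lipschitz continuous, (1) can be solved by the method of Tseng [2]:
$$\begin{cases}v_n=(I+rD)^{-1}(x_n-rFx_n),\\ x_{n+1}=v_n-r(Fv_n-Fx_n).\end{cases} \tag{2}$$
Owolabi et al. [1] combined (2) with the subgradient extragradient method [3] to treat a pseudomonotone equilibrium problem, a monotone inclusion and a strongly monotone upper level together. They assume that these problems have a common solution. This assumption is restrictive, and it fails in both numerical examples of [1]. There the only solution of the inclusion is the constant $-3/8$, which does not solve the equilibrium problem.

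Without a common solution, it is natural to add the operators, as in (1). Problem (1) is also the proximal or Tikhonov subproblem associated with $A$. However, adding a strongly monotone term can destroy generalized monotonicity, which is a known obstacle to regularization methods [4, 5].

Methods for quasimonotone and nonmonotone problems, such as those of Ye and He [6] and Liu and Yang [7], assume a Minty solution. For an equation $Tx=0$, this is a point $z$ with $\langle Tx,x-z\rangle\ge0$ for all $x$. The polynomial-time method of Anagnostides et al. [8] rests on the same assumption. The splitting methods of Anh and Hai [9] and Duc and Le [10] impose monotonicity conditions on the sum. These hypotheses can all fail for (1), even in the plane (see Section 6).

In this paper, we solve the equation $Ax+Mx=0$ without such hypotheses, and we determine its complexity up to an additive constant in the exponent. Let $A$ be quasimonotone and Lipschitz continuous on $H$, and let $M$ be $\mu$-strongly monotone and $L$-Lipschitz continuous. Let $\Lambda$ bound the sum of the two Lipschitz constants, and put
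$$\kappa=\frac L\mu,\qquad p=\frac{\pi}{\arcsin(1/\kappa)}\in[\pi\kappa-\pi,\ \pi\kappa]. \tag{3}$$
Our contributions are as follows:

(i) We give an explicit method with constant parameters, started at the zero of $M$, that converges strongly whenever a solution $z$ exists (Theorem 1).

(ii) For each $q>p$, with parameters chosen from $q,\mu,L,\Lambda$, it reaches the residual $\varepsilon\|Az\|$ in $O((\Lambda/\mu)^{q+6}/\varepsilon)$ iterations. The implied constant depends only on $\kappa$ and $q$.

(iii) For $\kappa>1$ and $\Lambda/\mu=1/\varepsilon\to\infty$, every deterministic method needs at least $(\Lambda/\mu)^{p-o(1)}$ evaluations of $A$ in the worst case, in sufficiently high dimension. This holds even for a known affine $M$ (Theorem 2).

(iv) If $A$ is also bounded and $B$ is Lipschitz continuous, then (1) has a solution for every maximal monotone $D$. Our method finds points with arbitrarily small residual, in polynomially many iterations when $D$ is a subdifferential (Corollary 1).

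By (ii) and (iii), the condition number of the strongly monotone operator governs the *degree* of the complexity. In monotone problems it affects only a multiplicative factor.

Several ingredients are classical. The half-space step is related to the relaxed projection method of Fukushima [11], and the iterates follow a solution curve as in continuation methods [12]. Lemma 1 is the tangential property behind the criteria of Crouzeix and Ferland [13]. Lemma 2 uses the sectoriality of fractional powers [14]. The lower bound combines a hidden path [15], a resisting oracle [16], a screw line [17], and a gradient estimate for Gaussian averages in the spirit of [18].

## 2. Preliminaries

**Definition 1.** A mapping $A:H\to H$ is called

(i) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;

(ii) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

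(iii) *$\mu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

A strongly monotone, maximal monotone operator has exactly one zero. For maximal monotone $D$ and $\varrho>0$, the Yosida approximation $D_\varrho=(I-(I+\varrho D)^{-1})/\varrho$ is monotone and $1/\varrho$-Lipschitz continuous. It satisfies $D_\varrho x\in D((I+\varrho D)^{-1}x)$ and $\|D_\varrho x\|\le\operatorname{dist}(0,Dx)$. If $D$ is the subdifferential of a proper lower semicontinuous convex function, then $D_\varrho$ is the gradient of a convex function. See [19] for these facts.

For nonzero $a,b\in H$ we have
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}. \tag{4}$$
For $\alpha\in(0,1)$, the numbers $w_k=(-1)^{k+1}\binom\alpha k$, $k\ge1$, are positive and sum to $1$. Moreover $w_1=\alpha$, and
$$\sum_{k\ge1}w_k(1-\zeta^k)=(1-\zeta)^\alpha\qquad(\zeta\in\mathbb C,\ |\zeta|\le1). \tag{5}$$

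**Lemma 1.** *Let $A$ be continuous and quasimonotone, and let $M$ be $1$-strongly monotone. Put $T_\lambda=M+\lambda A$ with $\lambda\ge0$. If $Ax\ne0$ and $\langle Ax,v\rangle=0$, then*
$$\langle T_\lambda(x+v)-T_\lambda x,v\rangle\ge\|v\|^2 .$$

*Proof.* For $\epsilon>0$ and $v_\epsilon=v+\epsilon Ax$ we have $\langle Ax,v_\epsilon\rangle>0$, so $\langle A(x+v_\epsilon),v_\epsilon\rangle\ge0$. Letting $\epsilon\to0$ gives $\langle A(x+v)-Ax,v\rangle\ge0$, and the claim follows. ∎

The next inequality is the source of the exponent $p$.

**Lemma 2.** *Let $B$ be $1$-strongly monotone and $L$-Lipschitz continuous, let $h:H\to\mathbb R$, and put*
$$f(x,y)=\langle Bx,y-x\rangle+h(y)-h(x). \tag{6}$$
*Let $\alpha\in(0,1)$ satisfy $\delta:=1-\sqrt{L^2-1}\,\tan(\alpha\pi/2)>0$, and let $\eta,G\ge0$. Suppose that $y_1,\dots,y_m$ satisfy $f(y_i,y_j)\ge-\eta\|y_j-y_i\|$ for $i<j$, and $f(y_i,y_j)\ge-G$ for all $i,j$. Then*
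$$\frac{\alpha\delta}4\sum_{i=1}^{m-1}\|y_{i+1}-y_i\|^2\le\frac{m\eta^2}\delta+2Gm^{1-\alpha}.$$

*Proof.* Read indices modulo $m$. Let $S$ be the cyclic shift on $H^m$, and put $W=\sum_kw_k(I-S^k)$. Write $W=W_s+W_a$ for its symmetric and skew parts. Then
$$\langle v,W_sy\rangle=\frac12\sum_kw_k\sum_{i=1}^m\langle v_{i+k}-v_i,y_{i+k}-y_i\rangle. \tag{7}$$
By (5), the discrete Fourier transform diagonalizes $W$ with eigenvalues $(1-\zeta)^\alpha$, where $\zeta^m=1$. These lie in the sector $|\arg|\le\alpha\pi/2$. Hence
$$|\langle v,W_ay\rangle|\le\tan(\alpha\pi/2)\,\langle v,W_sv\rangle^{1/2}\langle y,W_sy\rangle^{1/2}.$$

Take $v_i=By_i-y_i$ and $\mathcal E=\langle y,W_sy\rangle$. The operator $B-I$ is monotone and $\sqrt{L^2-1}$-Lipschitz continuous. Thus (7) gives $\langle v,W_sy\rangle\ge0$ and $\langle v,W_sv\rangle\le(L^2-1)\mathcal E$. Since the $h$-terms cancel cyclically,
$$-\sum_kw_k\sum_if(y_i,y_{i+k})=\langle y+v,Wy\rangle\ge\delta\mathcal E. \tag{8}$$

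For each $k$, exactly $\min\{k,m\}$ indices $i\in\{1,\dots,m\}$ have $i+k>m$. For these we use $-f\le G$. For the others we use
$$-f(y_i,y_{i+k})\le\frac\delta4\|y_{i+k}-y_i\|^2+\frac{\eta^2}\delta .$$
By (5),
$$\sum_kw_k\min\{k,m\}\le2m\sum_kw_k(1-e^{-k/m})\le2m^{1-\alpha}.$$
The left side of (8) is therefore at most $\frac\delta2\mathcal E+m\eta^2/\delta+2Gm^{1-\alpha}$. Finally, (7) gives $\mathcal E\ge\frac\alpha2\sum_i\|y_{i+1}-y_i\|^2$. ∎

## 3. Proposed Method

We allow $M$ to contain a convex gradient, which will not affect the exponent.

**Assumption 1.**

(i) $A:H\to H$ is quasimonotone and Lipschitz continuous.

(ii) $M=B+\nabla h$, where $B$ is $\mu$-strongly monotone and $L$-Lipschitz continuous, and $h$ is convex with Lipschitz continuous gradient. The case $h=0$ is allowed.

(iii) $\Lambda\ge\operatorname{Lip}(A)+L+\operatorname{Lip}(\nabla h)$.

Put $T=A+M$, and let $\kappa$ and $p$ be given by (3). Fix $q>p$ and set
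$$\alpha=\frac2q,\qquad\delta=1-\sqrt{\kappa^2-1}\,\tan\frac{\alpha\pi}2,\qquad\vartheta_0=\frac{\alpha\delta}{40000\,\kappa}.$$
The inequality $q>p$ means $\sin(\alpha\pi/2)<1/\kappa$ with $\alpha<1$, so $\delta>0$.

**Algorithm 1.**

**Step 0:** Let $x_0$ be the zero of $M$. Set $\gamma=\mu/\Lambda^2$, $\vartheta=\vartheta_0(\mu/\Lambda)^4$ and $n=0$.

**Step 1:** If $Tx_n=0$, stop. Otherwise compute
$$y_n=P_{C_n}(x_n-\gamma Mx_n),\qquad C_n=\{x\in H:\langle Ax_n,x-x_n\rangle\le0\}.$$

**Step 2:** Compute
$$x_{n+1}=(1-\vartheta)y_n+\vartheta(x_n-\gamma Tx_n).$$
Set $n:=n+1$ and return to Step 1.

**Remark 1.** Step 0 does not involve $A$. The iterates are unchanged if $A$, $B$ and $h$ are divided by $\mu$. We therefore take $\mu=1\le L\le\Lambda$ in all proofs. When $a_n:=Ax_n\ne0$, put
$$e_n=\frac{a_n}{\|a_n\|},\qquad\lambda_n=\frac{\max\{0,-\langle e_n,Mx_n\rangle\}}{\|a_n\|},\qquad t_n=Mx_n+\lambda_na_n,$$
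$$u_n=(1-\lambda_n)\|a_n\|,\qquad s_n=\gamma\vartheta u_n .$$
Then $t_n$ is the point of least norm on the ray $\{Mx_n+\lambda a_n:\lambda\ge0\}$. In particular $\langle e_n,t_n\rangle\ge0$, with equality if $\lambda_n>0$. Moreover,
$$Tx_n=t_n+u_ne_n,\qquad y_n=x_n-\gamma t_n,\qquad\Delta_n:=x_{n+1}-x_n=-\gamma t_n-s_ne_n .$$
So the method moves at full speed across $Ax_n$ and advances slowly along $-Ax_n$.

## 4. Convergence Analysis

Throughout this section Assumption 1 holds. In the lemmas we assume $Tx_0\ne0$, since otherwise the method stops at a solution. Put $c=4\Lambda\vartheta$. Since $\vartheta_0\le1/300$, we have $c\Lambda\le1/75$.

**Lemma 3.** *For every $n$ we have $a_n\ne0$, $u_n>0$ and $\|t_n\|\le cu_n$. Consequently $\lambda_n\in[0,1)$, and*
$$u_n\le\|Tx_n\|\le2u_n,\qquad\|Mx_n\|\le\|a_n\|,\qquad\|\Delta_n\|\le\min\{2\gamma cu_n,\ 5\Lambda s_n\}. \tag{9}$$

*Proof.* The consequences follow from Remark 1. The first assertions hold for $n=0$, because $t_0=0$ and $u_0=\|Tx_0\|$. Assume that they hold for $n$.

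Since $\|a_{n+1}-a_n\|\le2\gamma c\Lambda\|a_n\|<\|a_n\|$, we have $a_{n+1}\ne0$. Write $T_\lambda=M+\lambda_nA$, so that $T_\lambda x_n=t_n$ and $T_\lambda$ is $\Lambda$-Lipschitz continuous. We have
$$\langle T_\lambda y_n-t_n,t_n\rangle\le-\gamma\|t_n\|^2 .$$
This follows from Lemma 1 if $\lambda_n>0$, and from the strong monotonicity of $M$ if $\lambda_n=0$. Hence
$$\|T_\lambda y_n\|^2\le(1-2\gamma+\gamma^2\Lambda^2)\|t_n\|^2=(1-\gamma)\|t_n\|^2 .$$
By the minimality of $t_{n+1}$,
$$\|t_{n+1}\|\le\|T_\lambda x_{n+1}\|\le(1-\gamma/2)cu_n+\Lambda s_n=(1-\gamma/4)cu_n. \tag{10}$$

Next, by (4) and $\langle e_n,t_n\rangle\ge0$,
$$-\langle e_{n+1},T_\lambda x_{n+1}\rangle\le\|e_{n+1}-e_n\|\|t_n\|+\Lambda\|\Delta_n\|\le2\Lambda\|\Delta_n\| .$$
Thus $\lambda_{n+1}\|a_{n+1}\|\le\lambda_n\|a_{n+1}\|+2\Lambda\|\Delta_n\|$. It follows that
$$u_{n+1}\ge u_n-3\Lambda\|\Delta_n\|\ge(1-6\gamma c\Lambda)u_n\ge(1-\gamma/4)u_n .$$
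Together with (10), this completes the induction. ∎

The next lemma shows that every later iterate lies in the half-space $C_i$, although the method stores no earlier half-spaces.

**Lemma 4.** *For $i<j$ we have $\langle a_j,x_i-x_j\rangle>0$. With $f$ as in (6), it follows that*
$$f(x_i,x_j)\ge-\|t_i\|\,\|x_j-x_i\|. \tag{11}$$

*Proof.* Fix $i$ and put $\Phi_j=\langle a_j,x_i-x_j\rangle$. Suppose that $j=i$, or that $j>i$ and $\Phi_j>0$. In both cases $\langle a_i,x_j-x_i\rangle\le0$, in the second by quasimonotonicity. With $d=\|x_j-x_i\|$,
$$d^2\le\langle Mx_j-Mx_i,x_j-x_i\rangle\le(\|t_i\|+\|t_j\|)d+\Phi_j .$$
By (9), $\|t_i\|\le c\|Tx_i\|\le c(2u_j+\Lambda d)$. Hence $\Phi_j\ge d^2/2-3cu_jd$. Therefore
$$\begin{aligned}\Phi_{j+1}&=\Phi_j+\langle a_{j+1}-a_j,x_i-x_j\rangle-\langle a_j,\Delta_j\rangle-\langle a_{j+1}-a_j,\Delta_j\rangle\\&\ge\frac{d^2}2-5cu_jd+\gamma\vartheta u_j^2-4c^2u_j^2\ \ge\ (\gamma\vartheta-17c^2)u_j^2 .\end{aligned}$$
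The last expression is positive, since $c^2=16\vartheta_0\gamma\vartheta$. This proves the first assertion.

By convexity of $h$,
$$f(x_i,x_j)\ge\langle t_i-\lambda_ia_i,x_j-x_i\rangle\ge\langle t_i,x_j-x_i\rangle ,$$
which gives (11). ∎

**Lemma 5.** *If $Tz=0$, then $\|x_n-x_0\|\le3\|Az\|$ for all $n$.*

*Proof.* Put $d_n=\|z-x_n\|>0$, $\beta_n=\langle e_n,z-x_n\rangle$ and $v=z-x_n-\beta_ne_n$. Since $v\perp a_n$, Lemma 1 gives
$$\|v\|^2\le\langle T(z-\beta_ne_n)-Tx_n,v\rangle\le(\Lambda|\beta_n|+\|t_n\|)\|v\| .$$
Also $u_n\le\|Tx_n\|\le\Lambda d_n$, so $\|t_n\|\le c\Lambda d_n$. Thus $d_n\le2\Lambda|\beta_n|+c\Lambda d_n$, and hence $|\beta_n|\ge d_n/(4\Lambda)$.

On the other hand, (4) and (9) give
$$|\beta_{n+1}-\beta_n|\le\|e_{n+1}-e_n\|d_n+\|\Delta_n\|\le6\gamma c\Lambda d_n<\frac{d_n}{4\Lambda}.$$
So $\beta_n$ never changes sign. We have $\langle Az,x_0-z\rangle=\langle Mz-Mx_0,z-x_0\rangle>0$, and quasimonotonicity gives $\beta_0\le0$. Hence $\beta_n<0$ for all $n$.

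It follows that $\langle Mx_n,z-x_n\rangle\ge-\|t_n\|d_n\ge-d_n^2/2$. Therefore
$$d_n^2\le\langle Mz-Mx_n,z-x_n\rangle\le\|Az\|d_n+d_n^2/2,$$
so $d_n\le2\|Az\|$. Finally, $d_0\le\|Mz\|=\|Az\|$. ∎

In the rest of this section, $K$ denotes constants depending only on $\kappa$ and $q$.

**Lemma 6.** *Put $r_0=\|a_0\|/(40\Lambda^2)$ and $\rho_n=\max\{r_0,\|x_n-x_0\|\}$. If $\bar\rho=\sup_n\rho_n$ is finite, then $\sum_ns_n\le K\Lambda^q\bar\rho$.*

*Proof.* Put $\ell_i=\rho_i/(24L\Lambda)$. Let $i^+\le\infty$ be the first $n>i$ with $\|x_n-x_i\|\ge\ell_i$. Starting from $i=0$, divide the indices into consecutive blocks $[i,i^+)$.

If $\|x_n-x_i\|\le2\ell_i$, then $u_n\le\|a_0\|+2\Lambda\rho_i\le42\Lambda^2\rho_i$. The choice of $\vartheta_0$ then gives
$$\|t_n\|\le cu_n\le\frac{\alpha\delta}8\ell_i,\qquad\|\Delta_n\|\le\ell_i. \tag{12}$$
In particular, $\|x_{i^+}-x_i\|\le2\ell_i$ when $i^+$ is finite.

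*The sum over one block.* We claim that
$$\sum_{i\le n<i^+}s_n\le8\ell_i. \tag{13}$$

Suppose first that $\rho_i=r_0$. For $n$ in the block, (4) gives $\|e_n-e_0\|\le1/(10\Lambda)$. By (9), $-\langle e_0,\Delta_n\rangle\ge s_n/2$. Summing gives (13).

Suppose next that $\rho_i=\|x_i-x_0\|$, so that $\rho_i\le\|Mx_i\|$. For $n$ in the block we have
$$\lambda_n\|a_n\|\ge\|Mx_n\|-\|t_n\|\ge\|Mx_i\|-2\Lambda\ell_i .$$
By convexity of $h$, together with (9) and (12),
$$\begin{aligned}f(x_i,x_{n+1})-f(x_i,x_n)&\ge\langle t_n-\lambda_na_n,\Delta_n\rangle-L\ell_i\|\Delta_n\|\\&\ge(\|Mx_i\|-12L\Lambda\ell_i)s_n\ge\tfrac12\|Mx_i\|s_n .\end{aligned}$$
For $\|x-x_i\|\le2\ell_i$ we have $f(x_i,x)\le2\ell_i(\|Mx_i\|+2\Lambda\ell_i)\le4\ell_i\|Mx_i\|$. Summing again gives (13).

*The number of blocks.* Fix $r=2^kr_0$ with $k\ge0$, and put $\ell=r/(24L\Lambda)$. Consider the finite blocks with $r\le\rho_i<2r$. Their endpoints $x_i,x_{i^+}$ lie within $3r$ of $x_0$.

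The function $f(x_0,\cdot)$ is convex, and its gradient is $\Lambda$-Lipschitz continuous and vanishes at $x_0$. Hence
$$0\le f(x_0,x_i)\le2\Lambda r^2,\qquad|f(x_0,x_{i^+})-f(x_0,x_i)|\le r^2/2 .$$
Divide these blocks into at most $3\Lambda$ classes, according to the integer part of $f(x_0,x_i)/r^2$.

Take any $m/2$ blocks from one class. List their endpoints in order as $y_1,\dots,y_m$, allowing repetitions. From
$$f(y,y')=\langle By-Bx_0,y'-y\rangle+f(x_0,y')-f(x_0,y)$$
we obtain $|f(y_i,y_j)|\le20Lr^2$. By (11) and (12), Lemma 2 applies with $\eta=\alpha\delta\ell/4$ and $G=20Lr^2$. Each block contributes a jump of length at least $\ell$, so
$$\frac{\alpha\delta}8m\ell^2\le\frac{\alpha\delta}{16}m\ell^2+40Lr^2m^{1-\alpha}.$$
Thus $m^\alpha\le K\Lambda^2$, that is, $m\le K\Lambda^q$.

By (13), the finite blocks belonging to $r$ contribute at most $3\Lambda\cdot K\Lambda^q\cdot16\ell\le K\Lambda^qr$. Sum over $r=2^kr_0\le\bar\rho$. There is at most one infinite block, and it contributes at most $\bar\rho$. ∎

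**Theorem 1.** *Let Assumption 1 hold, let $q>p$, and let $\{x_n\}$ be generated by Algorithm 1.*

(i) *If $A+M$ has a zero $z$, then $\{x_n\}$ has finite length and converges strongly to a zero of $A+M$. Moreover,*
$$\sum_{n\ge0}\|Ax_n+Mx_n\|\le K\Big(\frac\Lambda\mu\Big)^{q+6}\|Az\|, \tag{14}$$
*where $K$ depends only on $\kappa$ and $q$. In particular, $\|Ax_n+Mx_n\|\le\varepsilon\|Az\|$ for some $n\le K(\Lambda/\mu)^{q+6}/\varepsilon$.*

(ii) *If $A+M$ has no zero, then $\{x_n\}$ is unbounded. If $A$ is bounded, then $A+M$ has a zero.*

*Proof.* We may assume $Tx_0\ne0$. Suppose that $\{x_n\}$ is bounded. By (9) and Lemma 6,
$$\sum_n\|\Delta_n\|\le5\Lambda\sum_ns_n<\infty,\qquad\sum_n\|Tx_n\|\le\frac2{\gamma\vartheta}\sum_ns_n\le K\Lambda^{q+6}\bar\rho .$$
So $\{x_n\}$ converges strongly, and its limit is a zero of $T$.

If $Tz=0$, then $\|a_0\|=\|Tx_0\|\le\Lambda\|x_0-z\|\le\Lambda\|Az\|$. Lemma 5 then gives $\bar\rho\le3\|Az\|$, which proves (i).

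If $A$ is bounded, then $\|x_n-x_0\|\le\|Mx_n\|\le\|a_n\|$ by (9), so $\{x_n\}$ is bounded. This proves (ii). ∎

We now return to the inclusion (1).

**Corollary 1.** *Let $A$ and $B$ be as in Assumption 1, with $\Lambda\ge\operatorname{Lip}(A)+L$, and let $D$ be maximal monotone. Let $x^*$ be the zero of $B+D$, and suppose that $\sup_H\|A\|\le R$ and $\|Bx^*\|\le R$. For $\varepsilon\in(0,1)$, put $\varrho=\varepsilon\mu/(5L\Lambda)$. Apply Algorithm 1, with the constants of the new problem, to $A$ and $M=B+D_\varrho$. Then $v_n=(I+\varrho D)^{-1}x_n$ satisfies*
$$\operatorname{dist}(0,(A+B+D)v_n)\le2\varepsilon R \tag{15}$$
*for all large $n$. Moreover:*

(i) *if $D$ is the subdifferential of a proper lower semicontinuous convex function, then (15) holds for some $n\le K(\Lambda/(\mu\varepsilon))^{q+6}/\varepsilon$;*

(ii) *every sequence of such points with $\varepsilon\to0$ has a subsequence converging strongly to a solution of (1). In particular, (1) has a solution.*

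*Proof.* Take $\mu=1$. In general, we apply Theorem 1 with $B+D_\varrho$ in place of $B$. In case (i), we keep $B$ and take $\nabla h=D_\varrho$, and the total Lipschitz constant is at most $6L\Lambda/\varepsilon$.

By (9), $\|Mx_n\|\le R$. Since $-Bx^*\in Dx^*$, we also have $\|Mx^*\|\le2R$. Hence $\|x_n-x^*\|\le3R$ and $\|D_\varrho x_n\|\le5LR$, so $\|v_n-x_n\|\le\varepsilon R/\Lambda$. As $D_\varrho x_n\in Dv_n$, the left side of (15) is at most $\|Tx_n\|+\varepsilon R$. Theorem 1 now gives (15) and (i).

For (ii), let $\{v^k\}$ be such a sequence. It is bounded, so along a subsequence
$$v^k\rightharpoonup v,\qquad Av^k\rightharpoonup a,\qquad\langle Av^k,v-v^k\rangle\to b,\qquad\|v^k-v\|\to d .$$
Strong monotonicity of $B+D$ gives
$$\langle Av^k,v^l-v^k\rangle+\langle Av^l,v^k-v^l\rangle\ge\|v^k-v^l\|^2-o(1).$$
Let $l\to\infty$ and then $k\to\infty$. Each term on the left tends to $b$, and the right side tends to $2d^2$. If $d>0$, both terms are positive for some $k,l$, which contradicts quasimonotonicity. Thus $v^k\to v$, and $v$ solves (1) because the graph of $D$ is closed. ∎

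**Remark 2.** If the domain of $D$ is bounded, then $A$ need not be bounded. Multiply $A$ by a nonnegative Lipschitz function with bounded support that equals $1$ on that domain. This preserves quasimonotonicity and the solutions of (1).

## 5. Lower Complexity Bound

In this section, a *deterministic method* knows $M$ and all constants. It evaluates $A$ at adaptively chosen points, may do unlimited other computation, and returns a point.

Let $\mu=1<L$ and $p'<p$. Choose a new $\alpha\in(2/p,1)$ with $2/\alpha>p'$. Then
$$\sqrt{L^2-1}\,\tan(\alpha\pi/2)>1. \tag{16}$$
Now $K$ denotes positive constants depending only on $L$ and $\alpha$. Let $N$ be a sufficiently large multiple of $4$, and put $\ell=N^{-\alpha/2}$.

We first build a long curve of solutions of $MX+\lambda\hat A X=0$. We then make the operator vanish outside a thin tube that can only be discovered step by step.

**The curve.** Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and let $Q$ be multiplication by $1+\mathrm i\sqrt{L^2-1}$. Then $Q$ is $1$-strongly monotone and has norm $L$. Consider the unit vectors $z(t)=(\sqrt{w_k}\,e^{\mathrm ikt})_{k\ge1}$. For $\theta=t-s\in(0,\pi)$ and $\beta=\alpha(\pi-\theta)/2$, formula (5) gives
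$$\|z(t)-z(s)\|^2=2\Big(2\sin\frac\theta2\Big)^\alpha\cos\beta,$$
$$\langle Qz(s),z(t)-z(s)\rangle=\tfrac12\big(\sqrt{L^2-1}\,\tan\beta-1\big)\|z(t)-z(s)\|^2 .$$
By (16), there are $\theta_0>0$ and $\nu\in(0,1]$, independent of $N$, such that the points $z_j=z(j\theta_0/N)$, $0\le j\le N$, satisfy
$$\ell^2|i-j|^\alpha/K\le\|z_i-z_j\|^2\le K\ell^2|i-j|^\alpha, \tag{17}$$
$$\nu\|z_j-z_i\|^2\le\langle Qz_i,z_j-z_i\rangle\le K\|z_j-z_i\|^2\qquad(i<j). \tag{18}$$

Let $E$ be the complex span of the $z_j$. For $X=(x,\tau)\in E\times\mathbb R$, put $M_0X=(Qx,1+\tau)$. Let $Z_j=(z_j,0)$. Write
$$q_j(x)=-\langle Qz_j,x-z_j\rangle+\frac\nu2\|x-z_j\|^2=\frac\nu2\|x\|^2+l_j(x),$$
where $l_j$ is affine with gradient $-(Q+\nu)z_j$. Let $\xi$ be a standard Gaussian vector in $E$. For $k\in\mathbb R$, define
$$\psi_k(x)=\frac\nu2\|x\|^2+\mathbb E\max_{0\le j\le N}\big\{l_j(x+\ell\xi)-(2L+4)(j-k)_+\big\}+\frac{k\ell^2}N .$$
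Each $\psi_k$ is smooth and $\nu$-strongly convex. For fixed $x$, the map $k\mapsto\psi_k(x)$ is an increasing bijection of $\mathbb R$. Define $k(X)$ by $\psi_{k(X)}(x)=\tau$, and put $g(X)=\nabla\psi_{k(X)}(x)$. Then $\|g(X)\|\le\|x\|+L+1$.

**Lemma 7.** *For $V=K\sqrt{\log N}/\ell$ and $\eta=K\ell^2\log N$, with suitable constants, the following hold for $n\in\{0,\dots,N\}$.*

(i) *$\|g(x,\tau)-g(x,\tau')\|\le V|\tau-\tau'|$. Also, $g$ is $KV$-Lipschitz continuous on each ball of radius $K$ about the origin.*

(ii) *If $k(X)\ge n$, then $\langle M_0Z_n,X-Z_n\rangle\ge0$.*

(iii) *$\psi_n(z_n)\le\eta$.*

*Proof.* (i) For $k<k'$ we have $\psi_{k'}(x)-\psi_k(x)=\mathbb E\,b(x+\ell\xi)$, where $b$ is a function with values between $(k'-k)\ell^2/N$ and $(k'-k)(2L+5)$. Thus $\sup b\le KN^2\inf b$.

The derivative of $\psi_{k'}-\psi_k$ in a unit direction $v$ is $\ell^{-1}\mathbb E[b(x+\ell\xi)\langle\xi,v\rangle]$. Split this expectation at $|\langle\xi,v\rangle|=K\sqrt{\log N}$ and use the Gaussian tail bound. This gives
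$$\|\nabla\psi_{k'}(x)-\nabla\psi_k(x)\|\le V(\psi_{k'}(x)-\psi_k(x)),$$
which is the first assertion.

The maximum in the definition of $\psi_k$ is an $(L+1)$-Lipschitz function, so $\nabla\psi_k$ is $K/\ell$-Lipschitz continuous. If $k=k(x,\tau)$, then $\nabla\psi_k(x')=g(x',\psi_k(x'))$, and $|\psi_k(x')-\tau|\le K\|x'-x\|$ on the ball. The second assertion follows.

(ii) Keeping only $j=n$ in the maximum gives $\tau\ge q_n(x)\ge-\langle Qz_n,x-z_n\rangle$.

(iii) For every $j$,
$$q_j(z_n)-(2L+4)(j-n)_+\le-\frac\nu2\|z_n-z_j\|^2 .$$
For $j\le n$ this follows from (18). For $j>n$ it follows from $\|z_n-z_j\|\le2$. Add the mean-zero variable $\ell\langle(Q+\nu)z_n,\xi\rangle$ inside the maximum. For some standard normal variables $\xi_j$, we obtain
$$\begin{aligned}\psi_n(z_n)&\le\ell^2+\mathbb E\max_j\Big\{(L+1)\ell\|z_n-z_j\||\xi_j|-\frac\nu2\|z_n-z_j\|^2\Big\}\\&\le\ell^2+K\ell^2\,\mathbb E\max_j\xi_j^2\le\eta .\qquad∎\end{aligned}$$

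Let $\Gamma$ be the set of $X$ with $k(X)\le N$ such that
$$\|M_0X+\lambda(g(X),-1)\|\le\ell\quad\text{for some }\lambda\ge0 .$$
It contains the zero $X_0=(0,-1)$ of $M_0$, by Lemma 7(ii).

**Lemma 8.** *For a suitable $r=K\ell\sqrt{\log N}\ge\ell$, every $X\in\Gamma$ satisfies the following.*

(i) *$\|X\|\le K$ and $\langle M_0X,Z_N-X\rangle\ge-K\ell$.*

(ii) *If $k(X)\ge0$, then $\|X-Z_n\|\le r$ for some $n$.*

(iii) *If $k(X)<0$, then $\|X-Z_j\|\ge1/K$ for all $j\ge N/2$.*

*Proof.* Put $W_m=(z_m,\eta)$. If $k(X)\le m$, then $W_m$ lies in the epigraph of $\psi_{k(X)}$, by Lemma 7(iii). Hence $\langle(g(X),-1),W_m-X\rangle\le0$, and so
$$\langle M_0X,W_m-X\rangle\ge-\ell\|W_m-X\|. \tag{19}$$
Taking $m=N$ and using strong monotonicity gives $\|X-W_N\|\le\|M_0W_N\|+\ell$. Since $\eta\le\ell$ for large $N$, (i) follows.

For (ii), choose $n\le N-1$ with $n\le k(X)\le n+1$. Put $d=\|X-Z_n\|$ and $W=W_{n+1}$. By (17) and (18), $\|W-Z_n\|\le K\ell$ and $\langle M_0Z_n,W-Z_n\rangle\le K\eta$. Lemma 7(ii) and (19) give
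$$d^2\le\langle M_0X,X-Z_n\rangle\le\ell\|W-X\|+\langle M_0X,W-Z_n\rangle\le K\ell d+K\eta .$$
Thus $d\le K\sqrt\eta$.

For (iii), inequality (19) with $m=0$ gives $\langle M_0X,Z_0-X\rangle\ge-K\ell$. For $j\ge N/2$, however, (17) and (18) give
$$\langle M_0Z_j,Z_0-Z_j\rangle\le-\|z_j-z_0\|^2\le-1/K .$$
The function $X\mapsto\langle M_0X,Z_0-X\rangle$ is Lipschitz continuous on bounded sets, so (iii) follows. ∎

**The hidden tube.** By (17), there is an integer $J=\lceil K(\log N)^{1/\alpha}\rceil$ such that $\|Z_i-Z_j\|\le6r$ implies $|i-j|\le J$. Put
$$\sigma=\frac\ell{J\log N},\qquad[t]=\min\{1,\max\{0,t\}\}.$$
For orthonormal vectors $v_{N/2},\dots,v_N\in\mathbb R^{2N}$, define
$$\chi_j(X)=\Big[3-\frac{\|X-Z_j\|}r\Big],\qquad F(X)=\sigma\sum_{j=N/2}^N\chi_j(X)v_j .$$
At most $J+1$ of the $\chi_j$ are nonzero at any point. Hence $\|F\|\le K\sigma J$ and $\operatorname{Lip}(F)\le K\sigma J/r$.

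On $H=E\times\mathbb R\times\mathbb R^{2N}$, define
$$M(X,y)=(M_0X,y),\qquad\hat A(X,y)=(g(X),\,-1,\,\nu y-F(X)),\qquad A=\varphi\hat A,$$
where
$$\varphi(X,y)=\varphi_0\Big[1-\frac{\operatorname{dist}(X,\Gamma)}r\Big]\Big[2-\frac8\sigma\Big\|y-\frac{F(X)}{1+\nu}\Big\|\Big],\qquad\varphi_0=2+\sup_{(x,\tau)\in\Gamma}|1+\tau| .$$
The operator $M$ is affine, $1$-strongly monotone and $L$-Lipschitz continuous. Neither $M$ nor $\Gamma$ depends on the vectors $v_j$. Since $\nu\le1$,
$$\chi_n(X)=1,\quad n\ge N/2,\quad\langle y,v_n\rangle=0\quad\Longrightarrow\quad\varphi(X,y)=0. \tag{20}$$

**Lemma 9.** *The operator $A$ is quasimonotone, bounded by $K$, and $K/\sigma$-Lipschitz continuous.*

*Proof.* The function $\varphi$ is $K/\sigma$-Lipschitz continuous. It is supported in a convex set $\Omega=\{\|X\|\le K,\ \|y\|\le K\sigma J\}$. On $\Omega$, the operator $\hat A$ is bounded by $K$ and $KV$-Lipschitz continuous, and $V\le K/\sigma$. This proves the two bounds.

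Let $P=(x,\tau,y)$ and $P'=(x',\tau',y')$ be points of $\Omega$ with $\langle\hat AP,P'-P\rangle=0$. We claim that $\langle\hat AP',P'-P\rangle\ge0$.

Put $X=(x,\tau)$, $X'=(x',\tau')$ and $e=\nu y-F(X)$. Let $\tau''=\tau+\langle g(X),x'-x\rangle$. Our hypothesis says that
$$\tau'=\tau''+\langle e,y'-y\rangle .$$
By convexity, $\tau''\le\psi_{k(X)}(x')$, so $k'':=k(x',\tau'')\le k(X)$. By strong convexity,
$$\tau\ge\psi_{k''}(x)\ge\tau''+\langle g(x',\tau''),x-x'\rangle+\frac\nu2\|x'-x\|^2 .$$
Thus $\langle g(x',\tau'')-g(X),x'-x\rangle\ge\frac\nu2\|x'-x\|^2$. By Lemma 7(i),
$$\begin{aligned}\langle\hat AP'-\hat AP,P'-P\rangle\ge{}&\frac\nu2\|x'-x\|^2+\nu\|y'-y\|^2\\&-V\|e\|\,\|x'-x\|\,\|y'-y\|-\operatorname{Lip}(F)\,\|X'-X\|\,\|y'-y\| .\end{aligned}$$
Here $\|X'-X\|\le K(\|x'-x\|+\|y'-y\|)$. Both $V\|e\|$ and $\operatorname{Lip}(F)$ are at most $K/\sqrt{\log N}$. The claim follows for large $N$.

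Suppose now that $\langle AP,P'-P\rangle>0>\langle AP',P'-P\rangle$. Then $P,P'\in\Omega$, and $\langle\hat A(\cdot),P'-P\rangle$ vanishes at an interior point of the segment $[P,P']$. The claim, applied to that point and $P'$, gives a contradiction. ∎

**Lemma 10.** *If $\|(A+M)(X,y)\|\le\sigma/100$, then $\langle y,v_n\rangle\ne0$ for some $n\ge3N/4$.*

*Proof.* Write $\varphi=\varphi(X,y)$. The hypothesis gives
$$\|M_0X+\varphi\,(g(X),-1)\|\le\ell,\qquad|1+\tau-\varphi|\le\ell,\qquad\Big\|y-\frac{\varphi F(X)}{1+\nu\varphi}\Big\|\le\frac\sigma{100}.$$

Suppose that $k(X)\le N$, so that $X\in\Gamma$. If $F(X)\ne0$, then $|\tau|\le3r$ and $|\varphi-1|\le4r$. Since $rJ\to0$, we get $\|y-F(X)/(1+\nu)\|\le\sigma/8$, and this also holds if $F(X)=0$. Hence $\varphi=\varphi_0$, which contradicts $|1+\tau-\varphi|\le\ell$.

Therefore $k(X)>N$, and Lemma 7(ii) gives $\langle M_0Z_N,X-Z_N\rangle\ge0$. Since $\langle M_0Z_N,Z_N-X_0\rangle=2$, we obtain
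$$\|M_0X\|\ge\|X-X_0\|\ge\frac2{L+1}>\ell .$$
So $\varphi>0$, and $\|X-X'\|<r$ for some $X'\in\Gamma$. By Lemma 8(i),
$$\|X'-Z_N\|^2\le\langle M_0X'-M_0Z_N,X'-Z_N\rangle\le Kr .$$
For large $N$, Lemma 8(ii), (iii) and (17) now give $\|X'-Z_n\|\le r$ for some $n\ge3N/4$. Then $\chi_n(X)=1$, and (20) shows that $\langle y,v_n\rangle\ne0$. ∎

**Theorem 2.** *Let $\kappa>1$ and $p'<p$. For every sufficiently large $\Lambda$, there are a Euclidean space of dimension at most $\Lambda^p$, a number $R>0$, and an affine, $1$-strongly monotone, $\kappa$-Lipschitz operator $M$ with the following property. For every deterministic method that makes at most $\Lambda^{p'}$ evaluations of $A$, there is a quasimonotone $A$ with*
$$\operatorname{Lip}(A)+\kappa\le\Lambda,\qquad\sup\|A\|\le R,$$
*for which the returned point $x$ satisfies $\|Ax+Mx\|>R/\Lambda$.*

*Proof.* We first show that $N/(4J)$ evaluations do not suffice to reach the residual $\sigma/100$.

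Let $(X_t,y_t)$ be the $t$-th query. Before answering it, choose the vectors $v_j$ with $N/2+(t-1)J\le j<N/2+tJ$. Take them orthonormal, and orthogonal to the earlier $v_j$ and to $y_1,\dots,y_t$. There is enough room in $\mathbb R^{2N}$. We check that $A(X_t,y_t)$ does not depend on the later choices.

* If $\operatorname{dist}(X_t,\Gamma)\ge r$, the answer is $0$.
* If $\chi_j(X_t)=0$ for all $j\ge N/2+tJ$, the answer involves only vectors already chosen.
* Otherwise, $X_t$ is within $r$ of $\Gamma$ and within $3r$ of some $Z_j$ with $j\ge N/2+tJ$. By Lemma 8, $X_t$ is within $2r$ of some $Z_n$. Then $n\ge j-J\ge N/2+(t-1)J$. So $\chi_n(X_t)=1$, and $v_n$ is or will be chosen orthogonal to $y_t$. By (20), the answer is $0$.

After at most $N/(4J)$ queries, no $v_j$ with $j\ge3N/4$ has been chosen. Choose the remaining vectors orthogonal to all the $y_t$ and to the $y$-component of the returned point. By Lemma 10, the residual at that point exceeds $\sigma/100$.

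Let $R$ be the bound for $A$ in Lemma 9. Given $\Lambda$, choose the largest multiple $N$ of $4$ such that $K/\sigma\le\Lambda$. Here $K$ is large enough to ensure $\operatorname{Lip}(A)+\kappa\le\Lambda$ and $R/\Lambda\le\sigma/100$. Since $1/\sigma=N^{\alpha/2}J\log N$, we have $N=\Lambda^{2/\alpha-o(1)}$. As $p'<2/\alpha<p$, for large $\Lambda$ we get $N/(4J)\ge\Lambda^{p'}$ and $\dim H\le4N+3\le\Lambda^p$. ∎

**Corollary 2.** *Fix $\kappa>1$ and $\mu=1$. Consider the problems satisfying Assumption 1, in any dimension, that have a zero $z$ with $\|Az\|\le R$. Let $\mathcal N(\Lambda)$ be the least number of evaluations of $A$ with which a deterministic method reaches the residual $R/\Lambda$ on all of them. Then*
$$p\le\liminf_{\Lambda\to\infty}\frac{\log\mathcal N(\Lambda)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{\log\mathcal N(\Lambda)}{\log\Lambda}\le p+7 .$$

*Proof.* The upper bound is Theorem 1(i) with $\varepsilon=1/\Lambda$ and $q\downarrow p$. The lower bound is Theorem 2 with $p'\uparrow p$. The operators in Theorem 2 are bounded, so the corresponding sums have zeros by Theorem 1(ii). ∎

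In particular, any bound $O(\Lambda^a\varepsilon^{-b})$ that is valid for this class must have $a+b\ge p$.

## 6. An Example

**Example 1.** Let $H=\mathbb R^2$ and $\omega(s)=\min\{1,\max\{-1,s\}\}$. Define
$$A(s,t)=(4-3\omega(s),\,0),\qquad M(s,t)=(s+2t-4,\ t-2s).$$
The operator $A$ is a positive multiple of a fixed vector, so it is pseudomonotone. The operator $M$ is $1$-strongly monotone.

The only zero of $T=A+M$ is the origin. It is not a Minty solution, since $\langle T(s,0),(s,0)\rangle=-2s^2$ for $|s|\le1$. Near the origin, $T$ is linear with eigenvalues $\zeta=(-1\pm\mathrm i\sqrt7)/2$. With $F=T$ and $D=0$, the multipliers of iteration (2) at the origin satisfy
$$|1-r\zeta+r^2\zeta^2|^2=1+r-r^2+2r^3+4r^4>1\qquad(r>0).$$
Thus the only solution repels Tseng's iteration for every constant step size. By Theorem 1, Algorithm 1 converges to it.

## 7. Conclusion

We have shown that a zero of the sum of a Lipschitz quasimonotone operator and a Lipschitz strongly monotone operator can be approximated in norm whenever one exists. No common zero, Minty solution or weak continuity is needed. For fixed $L/\mu>1$, the optimal dimension-free deterministic complexity is polynomial, with degree between $\pi/\arcsin(\mu/L)$ and $\pi/\arcsin(\mu/L)+7$.

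The additive gap of $7$ remains open. The parameters of Algorithm 1 are conservative and require the constants of the problem, so a self-adaptive version would be of interest. Finally, the operators in Theorem 2 vanish on open sets, and we do not claim the same lower bound for pseudomonotone operators.

## References

[1] A. O. E. Owolabi, O. K. Oyewole, H. A. Abass, and S. P. Moshokoa. A self-adaptive inertial subgradient extragradient method for approximating common solutions of bilevel equilibrium and inclusion problems in Hilbert spaces. *European Journal of Pure and Applied Mathematics*, 19(1):6920, 2026.

[2] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

[3] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

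[4] N. N. Tam, J. C. Yao, and N. D. Yen. Solution methods for pseudomonotone variational inequalities. *Journal of Optimization Theory and Applications*, 138:253–273, 2008.

[5] B. V. Dinh, P. G. Hung, and L. D. Muu. Bilevel optimization as a regularization approach to pseudomonotone equilibrium problems. *Numerical Functional Analysis and Optimization*, 35:539–563, 2014.

[6] M. Ye and Y. He. A double projection method for solving variational inequalities without monotonicity. *Computational Optimization and Applications*, 60:141–150, 2015.

[7] H. Liu and J. Yang. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Computational Optimization and Applications*, 77:491–508, 2020.

[8] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

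[9] P. K. Anh and T. N. Hai. Splitting extragradient-like algorithms for strongly pseudomonotone equilibrium problems. *Numerical Algorithms*, 76:67–91, 2017.

[10] P. M. Duc and X. T. Le. A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot-Nash model. *RAIRO Operations Research*, 55:S1395–S1410, 2021.

[11] M. Fukushima. A relaxed projection method for variational inequalities. *Mathematical Programming*, 35:58–70, 1986.

[12] E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction*. Springer, Berlin, 1990.

[13] J.-P. Crouzeix and J. A. Ferland. Criteria for differentiable generalized monotone maps. *Mathematical Programming*, 75:399–406, 1996.

[14] T. Kato. Fractional powers of dissipative operators. *Journal of the Mathematical Society of Japan*, 13:246–274, 1961.

[15] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5:379–416, 1989.

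[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[17] J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the American Mathematical Society*, 50:226–251, 1941.

[18] R. S. Hamilton. A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*, 1:113–126, 1993.

[19] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.
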